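\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\simu}{\mathsf{sim}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Omnipredictors for Separately Learned Objectives and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omnipredictors for constrained optimization (Hu, Livni-Navon, Reingold and Yang, ICML 2023) let a learner ignore the loss and the constraints of later tasks, but not the subpopulations to which the constraints refer. We remove this requirement. In our setting each outcome, subpopulation and cost is learned by a different party from its own data, with no communication. We show that the resulting predictors can still be post-processed, using only unlabeled data, to solve any constrained task within $\eps$ of the best feasible hypothesis in a class $\cC$. For a fixed action set, each party needs $d\cdot 2^{\tilde O(1/\eps)}$ examples, where $d$ is the VC dimension of $\cC$, however many parties there are.

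The exponent is optimal up to logarithmic factors. Classification under statistical parity for two groups already requires $d\cdot 2^{\tilde\Omega(1/\eps)}$ examples, even if the parties may interact briefly about each decision. With a single group, the predictors must still have size $2^{\tilde\Omega(1/\eps)}$. Both lower bounds are unconditional, and both quantities are polynomial under joint training.
\end{abstract}

\section{Introduction}
A constrained decision usually depends on several predictions. A health service may allocate a treatment by predicted benefit, subject to a budget on predicted cost and to parity among groups whose membership is also predicted. These predictions tend to come from different institutions. The benefit model may be years older than the rule that names the protected groups.

An omnipredictor \cite{GKRSW22} is trained once and then post-processed to compete with a hypothesis class $\cC$ on many loss functions. Hu, Livni-Navon, Reingold and Yang \cite{HLRY23} extended this notion to tasks with constraints. Their post-processing solves the task on a \emph{simulated distribution}, in which predictions replace outcomes, so it needs neither labels nor a search over $\cC$. Their guarantee has one condition: the learner must know the subpopulations that later constraints will use. When a new group or cost becomes relevant, the predictor has to be trained again.

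We ask whether this coordination is necessary. Can each quantity be learned once, in isolation, so that any collection of the resulting predictors can later be used together?

\paragraph{Separately Trained Predictors Need Not Work Together.}
Let $x_1,x_2$ be independent uniform signs, and suppose that
\[
\E[y_1|x]=x_1/4-x_2/2,\qquad \E[y_2|x]=x_2/4-x_1/2.
\]
The predictors $p_1=x_1/4$ and $p_2=x_2/4$ are calibrated, so each is a perfect omnipredictor against constant hypotheses. Now choose $a\in\{\pm1\}$ to maximize $\E[a(y_1+y_2)]$. The simulated optimum is $\sign(x_1+x_2)$. Its true value is $-1/4$, whereas a constant action has value $0$.

Here each predictor is wrong on a set defined by the other. A natural repair is to make each predictor accurate on all sets that another predictor could define. This is circular, because a predictor must in general be more complex than the tests that it passes \cite{TTV09}. Each party would need a larger model than every other party.

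\subsection{Our Contributions}
We call any quantity that appears in an objective or a constraint an \emph{attribute}. Outcomes, group memberships and costs are all attributes. Each has its own learner. The learners agree only on the action set, on $\cC$ and on $\eps$.

\paragraph{Constraints Can Be Unknown to the Learner.}
Each learner publishes a \emph{ladder}: about $1/\eps$ multiaccurate predictors of geometrically increasing size. Any collection of ladders can be post-processed to solve every constrained task on the corresponding attributes (Theorem~\ref{thm:upper}). For a fixed action set, a ladder has size $2^{\tilde O(1/\eps)}$ and is learned from $d\cdot2^{\tilde O(1/\eps)}$ examples. Neither bound depends on the number of attributes, so a ladder published today works with all ladders published later. Groups may overlap arbitrarily, and membership need not be observed when decisions are made.

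\paragraph{The Sample Complexity Is Exponential in $1/\eps$.}
For one outcome and two groups under statistical parity, every method needs $d\cdot2^{\tilde\Omega(1/\eps)}$ examples in the worst case (Theorem~\ref{thm:samples}). We assume nothing about the form of the predictors or about running time. The post-processing may know $\cC$, see the individual, and interact with the learners. We require only that the number of bits exchanged for a decision not grow with $\cC$. The hard classes consist of sparse majorities on the uniform hypercube.

\paragraph{One Group Forces Exponential Size.}
For one outcome and one group, separately trained predictors must depend on $2^{\tilde\Omega(1/\eps)}$ features, even when $\cC$ consists of single features and the learners have unlimited data (Theorem~\ref{thm:size}). Under joint training, $O(1/\eps^2)$ features suffice.

\subsection{Related Work}
The closest works are \cite{HLRY23}, for disjoint groups, and Globus-Harris et al.\ \cite{GGJKMR23}, for intersecting groups. Both calibrate the outcome predictor against tests built from the groups. Diana et al.\ \cite{DGKKRS22} train a proxy for a protected attribute in advance, but the downstream party then has labels and optimizes over the hypothesis class. Recent work gives near-optimal omnipredictors for one binary outcome \cite{OKK25,NR26} and omnipredictors for multiclass outcomes \cite{HTY26}. In those results one learner sees the whole outcome. We know of no earlier omniprediction guarantee for predictors that are trained separately.

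Each rung of a ladder is built by the usual boosting argument \cite{TTV09,HKRR18}. Hierarchies of growing predictors appear in the supersimulators of Dwork and Tankala \cite{DT25} and, implicitly, in B\l asiok et al.\ \cite{BGHKN24}. They find one good size among about $1/\eps^2$ candidates. That size depends on the target, so separate learners need not agree on it. We use all sizes together and need only about $1/\eps$ of them. The tool for this is optimistic online learning \cite{CYLMLJZ12,RS13}, with the rungs playing the role of time. Constraints are handled by a Lagrangian game, as in \cite{ABDLW18}.

Our first lower bound uses the rectangle and information arguments of communication complexity \cite{BJKS04}. Its hard instance spreads equal energy over many scales, an idea familiar from the quasi-linear maps of Kalton and Peck \cite{KP79}. The model of our second lower bound resembles composable core-sets \cite{IMMM14}. To keep the class small there, we use the short code \cite{BGHMRS15} and a theorem of Dinur and Guruswami \cite{DG15}.

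\section{Problem Setup}
Let $X$ be a countable set of individuals and $A$ a set of $m\ge2$ actions. Let $\cD$ be a distribution over $(x,y_1,\dots,y_k)\in X\times[-1,1]^k$, and put $y_0=1$. The learner of attribute $i$ sees only independent examples of $(x,y_i)$. A policy is a function $\pi:X\to\Delta_A$. The benchmark $\cC$ is a class of functions $c:X\to A$, viewed as policies, and $d\ge1$ bounds the VC dimension of the indicators $\one(c(x)=a)$ for $c\in\cC$, $a\in A$. We write $\clip$ for projection onto $[-1,1]$, set $\sign(0)=1$, and take $\eps,\delta\in(0,1/2)$.

\subsection{Constrained Tasks on Many Attributes}
A \emph{weight} is a tuple $w=(w_0,\dots,w_k)$ of vectors in $\bR^A$ with $\sum_i\|w_i\|_\infty\le1$. It assigns to a policy the value
\[
\val(w,\pi):=\sum_{i=0}^k\E\big[y_i\ip{w_i}{\pi(x)}\big].
\]
A \emph{task} is a list of weights $w^{(0)},\dots,w^{(r)}$. It asks to minimize $\val(w^{(0)},\pi)$ subject to $\val(w^{(\ell)},\pi)\le0$ for $\ell\in[r]$. We assume that some $c\in\cC$ is feasible and let $\opt$ be the infimum of the objective over such $c$.

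\begin{definition}
A policy $\pi$ is an \emph{$\eps$-solution} if $\val(w^{(0)},\pi)\le\opt+\eps$ and $\val(w^{(\ell)},\pi)\le\eps$ for every $\ell\in[r]$.
\end{definition}

Up to a constant factor, any bounded loss of an action and a binary outcome $y$ is a weight. So are a budget on a bounded cost, statistical parity for a group $S$ (with attribute $\one(x\in S)$), and equal opportunity for $S$ (with attribute $y\one(x\in S)$). The normalization applies to each constraint separately, so a task may constrain any number of groups.

Our lower bounds use one specific task. Let actions and attributes take values in $\{\pm1\}$, and identify a policy with its mean action $\pi:X\to[-1,1]$. The task $\Par_k$ is
\[
\text{minimize }\ \tfrac12\big(1-\E[\pi(x)y_1]\big)\quad\text{subject to}\quad \E[\pi(x)y_i]=0\ \text{ for }i=2,\dots,k,
\]
where each equality is a pair of constraints. The objective is the classification error. In our instances each group $\{y_i=1\}$ has mass $1/2$, so $\E[\pi(x)y_i]$ is the difference between the selection rates inside and outside the group.

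\subsection{Ladders}
A function $h:X\to[-1,1]$ has \emph{complexity} at most $s$ if its value is computed in binary by a Boolean circuit whose inputs are indicators $\one(c(x)=a)$ with $c\in\cC$, and which has at most $s$ gates, counting inputs and outputs. Fix
\[
J:=\big\lceil32\sqrt{\ln m}/\eps\big\rceil,\qquad K:=(m/\eps)^{C},
\]
where $C$ is a sufficiently large absolute constant. Let $\alpha$ be the largest power of two not exceeding $1/(4J)$. Note that $\alpha\le\eps/100$.

\begin{definition}\label{def:ladder}
A \emph{ladder} for an attribute $y$ is a sequence of predictors $p^1,\dots,p^J:X\to[-1,1]$, with values that are multiples of $\alpha/2$, such that for every $j\in[J]$:
\begin{enumerate}
\item $p^j$ has complexity at most $K^{2j}$;
\item $|\E[(y-p^j(x))h(x)]|\le\alpha$ for $h=p^j$ and for every $h$ of complexity at most $K^{2j-1}$.
\end{enumerate}
We put $p^0=0$. For the constant attribute $y_0$ we use $p^1=\dots=p^J=1$.
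\end{definition}

The definition refers to no other attribute. Given ladders $(p_i^j)_j$ for all $i$, the \emph{simulated value} $\simu(w,\pi)$ is defined like $\val(w,\pi)$, with the top rung $p_i^J(x)$ in place of $y_i$. It can be estimated from unlabeled data.

\section{Our Approach}
A decision based on rung $j$ may be evaluated incorrectly by rung $j$, but it is evaluated correctly by rung $j+1$. We therefore treat each individual as an online learning problem with $J$ rounds. In round $j$ we choose an action from the rungs below $j$, and rung $j$ reveals the loss. Formally, for a weight $w$, let $\eta:=\sqrt{\ln m}$ and define
\begin{equation}\label{eq:policy}
g^j(x):=\sum_{i=0}^kp_i^j(x)\,w_i,\qquad
\pi^j(x)_a\propto\exp\Big(-\eta\Big(\sum_{l<j}g^l(x)_a+g^{j-1}(x)_a\Big)\Big),\qquad
\pi_w:=\frac1J\sum_{j=1}^J\pi^j.
\end{equation}
The squared distances between consecutive rungs sum to a constant. The optimistic rule in \eqref{eq:policy} therefore has expected regret $O(\sqrt{\log m})$, independently of $J$. This is why about $1/\eps$ rungs suffice.

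\begin{lemma}\label{lm:key}
Given ladders for $y_1,\dots,y_k$, the following hold for all weights $w,w'$ and all $c\in\cC$:
\begin{enumerate}
\item $\val(w,\pi_w)\le\val(w,c)+\eps/8$;
\item $|\val(w',\pi_w)-\simu(w',\pi_w)|\le\eps/16$.
\end{enumerate}
\end{lemma}

The two parts play the roles of the two conditions in \cite[Lemma 3.1]{HLRY23}. The proof is in Appendix~\ref{app:key}.

\section{Omnipredictors from Separately Trained Ladders}
\begin{theorem}\label{thm:upper}
Let $S=(m/\eps)^{O(\sqrt{\log m}/\eps)}$.
\begin{enumerate}
\item There is a deterministic learner that, from $S\cdot(d+\log(1/\delta))$ examples of $(x,y)$, outputs a ladder for $y$ with probability at least $1-\delta$. Its rungs have total complexity at most $S$.
\item Given ladders for any number $k$ of attributes and any task with $r$ constraints, an $\eps$-solution can be found with probability at least $1-\delta$ from $\mathrm{poly}(1/\eps,\log((r+1)/\delta))$ unlabeled examples. The algorithm and its solution access an individual only through the values of the ladders. Given these values, the running time is $\mathrm{poly}(k,m,r,1/\eps,\log(1/\delta))$.
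\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Whether a learner succeeds depends only on its own data. If it does, the second part applies to every later task and every later collection of ladders.

The first part bounds samples and size. We do not claim that training is computationally efficient: the learner searches over circuits built from $\cC$, and we do not reduce that search to weak agnostic learning of $\cC$ itself.

\section{The Cost of Separate Training}
To cover all ways of combining predictors, we allow the learners to take part in each decision.

\begin{definition}
In a \emph{$b$-bit scheme}, player $i$ holds $n$ examples of $(x,y_i)$, independent of the other players' examples. The players have public and private random strings. For an individual $x$, seen by all of them, they run an interactive protocol that exchanges at most $b$ bits. The distribution of the action is a function of $x$, the public string and the transcript. Once the examples and the random strings are fixed, this defines a policy.
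\end{definition}

For $\Par_3$, Theorem~\ref{thm:upper} gives such a scheme with $b=\mathrm{poly}(1/\eps)$ for every $\cC$. The unlabeled examples serve as the public string, and each player announces its ladder's values on them and on $x$.

\begin{theorem}\label{thm:samples}
For every sufficiently small $\eps$ and every integer $b\ge1$, there is a class $\cC$ of sparse majorities on a hypercube, with $\log|\cC|\le b^2\,\mathrm{poly}(1/\eps)$, such that the following holds. Suppose a $b$-bit scheme gives an $\eps$-solution of $\Par_3$ with probability at least $0.99$ whenever $x$ is uniform and some $c\in\cC$ is feasible. Then
\[
n\ \ge\ 2^{\Omega\left(1/(\eps\sqrt{\log(1/\eps)})\right)}\cdot\log_2|\cC|.
\]
\end{theorem}

Since $d=O(\log|\cC|)$, the worst-case number of examples per unit of VC dimension is $2^{\tilde\Theta(1/\eps)}$. In contrast, a learner who sees all three attributes can obtain a jointly calibrated and multiaccurate predictor from $d\cdot\mathrm{poly}(1/\eps)$ examples by standard boosting, and the argument of \cite{HLRY23} then applies.

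The proof is in Appendix~\ref{app:samples}. Its idea is as follows. The outcome learner can find the useful features, but cannot tell them from similar features that violate parity. The group learners can correct the violation, but only with a larger set of weaker features, which causes a new error. The corrections continue through about $1/\eps$ scales and end at features that are too weak to learn.

The next theorem needs only two learners and does not limit their data. It is proved in Appendix~\ref{app:size}.

\begin{theorem}\label{thm:size}
For every sufficiently small $\eps$ there are $N$ with $\log N\le2^{O(\log^3(1/\eps))}$ and $s=2^{\Omega(1/(\eps\sqrt{\log(1/\eps)}))}$ such that the following holds for the class $\cC$ of coordinates on $X=\{\pm1\}^N$. Suppose two learners share randomness, learner $i$ knows the law of $(x,y_i)$, and each selects at most $s$ coordinates. Then for some $\cD$, with probability at least $0.99$, no function of the selected coordinates is an $\eps$-solution of $\Par_2$.
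\end{theorem}

Thus the size bound in Theorem~\ref{thm:upper} has the right exponent, and it cannot be replaced by $\mathrm{poly}(d,1/\eps)$. A joint learner needs only $O(1/\eps^2)$ coordinates. It adds a coordinate to a set $I$ while that coordinate has correlation more than $\eps$ in absolute value with some residual $y_i-\E[y_i|x_I]$. Each step raises $\sum_i\E[\E[y_i|x_I]^2]$ by at least $\eps^2$. At the end, $\E[c(x)|x_I]$ is an $\eps$-solution for the optimal $c$.

We leave two cases open. We do not determine the sample complexity for exactly two attributes. Also, both lower bounds assume that the attributes of an individual, including group membership, are unobserved when the decision is made.

\appendix
\section{Proof of Lemma~\ref{lm:key}}\label{app:key}
We need three claims. The first shows that rung $j$ evaluates $\pi^j$ correctly, however many attributes $\pi^j$ uses.

\begin{claim}\label{cl:test}
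For every attribute $i$, all $1\le j\le l\le J$ and every $u\in\bR^A$,
\[
\big|\E[(y_i-p_i^l(x))\ip{u}{\pi^j(x)}]\big|\le3\alpha\|u\|_\infty.
\]
\end{claim}
\begin{proof}
Assume $\|u\|_\infty=1$. The policy $\pi^j$ is the softmax of $-\eta\sum_{e=0}^k q_e(x)w_e$, where $q_e=\sum_{j'<j}p_e^{j'}+p_e^{j-1}$ satisfies $|q_e|\le J$. Draw $L$ independent terms, each equal to $q_ew_e/\|w_e\|_\infty$ with probability $\|w_e\|_\infty$ and to zero with the remaining probability. For every $x$, each coordinate of their average estimates that of $\sum_eq_e(x)w_e$ with expected error at most $J/\sqrt L$.

The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence some draw gives a policy $\hat\pi$ with $\E\|\hat\pi(x)-\pi^j(x)\|_1\le2\eta mJ/\sqrt L$, which is at most $\alpha/2$ for $L=\mathrm{poly}(m/\eps)$. From at most $LJ$ rungs of index below $j$, a circuit with $\mathrm{poly}(m/\eps)$ further gates computes a function $h:X\to[-1,1]$ within $\alpha/2$ of $\ip u{\hat\pi}$. Its complexity is at most $LJK^{2j-2}+\mathrm{poly}(m/\eps)\le K^{2j-1}$. Definition~\ref{def:ladder} bounds the correlation with $h$ by $\alpha$. Since $|y_i-p_i^l|\le2$, replacing $h$ by $\ip u{\pi^j}$ adds at most $2\alpha$.
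\end{proof}

\begin{claim}\label{cl:path}
$\sum_{j=1}^J\E\|g^j(x)-g^{j-1}(x)\|_\infty^2\le2$.
\end{claim}
\begin{proof}
Consider one ladder. The function $p^{j-1}$ is a permitted test for rung $j$ and for rung $j-1$, or it is zero. Therefore $\E[p^jp^{j-1}]\ge\E[yp^{j-1}]-\alpha\ge\E[(p^{j-1})^2]-2\alpha$, and
\[
\E[(p^j-p^{j-1})^2]\le\E[(p^j)^2]-\E[(p^{j-1})^2]+4\alpha.
\]
The sum over $j$ is at most $1+4\alpha J\le2$. By Cauchy--Schwarz, $\|g^j-g^{j-1}\|_\infty^2\le\sum_i\|w_i\|_\infty(p_i^j-p_i^{j-1})^2$, which gives the claim.
\end{proof}

The third claim is the standard regret bound for optimistic exponential weights \cite{RS13}.

\begin{claim}\label{cl:regret}
For every $x$ and $a$, we have $\sum_j\big(\ip{\pi^j}{g^j}-g^j_a\big)\le\frac{\ln m}\eta+\frac\eta2\sum_j\|g^j-g^{j-1}\|_\infty^2$.
\end{claim}
\begin{proof}
Let $\Phi(G)=-\eta^{-1}\ln\sum_ae^{-\eta G_a}$, $G^j=\sum_{l\le j}g^l$ and $\hat G^j=G^{j-1}+g^{j-1}$. Then $\pi^j=\nabla\Phi(\hat G^j)$. Hoeffding's lemma and the concavity of $\Phi$ give, respectively,
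\[
\Phi(G^j)\ge\Phi(\hat G^j)+\ip{\pi^j}{g^j-g^{j-1}}-\tfrac\eta2\|g^j-g^{j-1}\|_\infty^2,\qquad
\Phi(G^{j-1})\le\Phi(\hat G^j)-\ip{\pi^j}{g^{j-1}}.
\]
Subtract, sum over $j$, and use $\Phi(G^J)\le G^J_a$ and $\Phi(0)=-\eta^{-1}\ln m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
By Claim~\ref{cl:test}, $\val(w,\pi^j)\le\E\ip{\pi^j}{g^j}+3\alpha$. Every $[-1,1]$-valued function of $c(x)$ is a convex combination of $\pm1$-valued functions of $c(x)$, and these have complexity $O(m)\le K$. Hence $\E[g^j(x)_{c(x)}]\le\val(w,c)+\alpha$. Apply Claim~\ref{cl:regret} with $a=c(x)$, take expectations, and use Claim~\ref{cl:path}:
\[
\val(w,\pi_w)\le\val(w,c)+4\alpha+\frac{2\sqrt{\ln m}}J\le\val(w,c)+\frac\eps8.
\]
The second part follows from Claim~\ref{cl:test} with $l=J$, since $3\alpha\le\eps/16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Learning a Ladder.}
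To build rung $j$, start from $p=0$. Call $h$ a test if $h=\pm\sign(f-t)$, where $t\in[-1,1]$ and $f$ either equals the current $p$ or has complexity at most $K^{2j-1}$. While some test has empirical correlation more than $\alpha/2$ with $y-p(x)$, replace $p$ by $\clip(p+\alpha h/2)$.

Each step lowers the empirical squared error by at least $\alpha^2/4$, so there are at most $4/\alpha^2$ steps. Each step adds $O(K^{2j-1})$ gates, so the final $p$ has complexity at most $K^{2j}$.

Let $s=O(K^{2J})$ bound the complexity of all predictors and tests. On $n\ge d$ points, the Sauer--Shelah lemma shows that the functions $(y-p(x))h(x)$ with $p,h$ of complexity at most $s$ have at most $s^{O(s)}(en/d)^{2ds}$ distinct restrictions. By symmetrization, $n=K^{O(J)}(d+\log(1/\delta))$ examples estimate all their means within $\alpha/2$, with probability at least $1-\delta$. Then every test has true correlation at most $\alpha$ with $y-p(x)$. Every $f:X\to[-1,1]$ is the average of $\sign(f-t)$ over uniform $t\in[-1,1]$, so Definition~\ref{def:ladder} holds.

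\paragraph{Solving a Task.}
For a guess $\beta$ of the optimum, let $F_0(\pi)=\val(w^{(0)},\pi)-\beta$ and $F_\ell(\pi)=\val(w^{(\ell)},\pi)$ for $\ell\in[r]$. Run exponential weights over $\ell\in\{0,\dots,r\}$ for $T=O(\log(r+2)/\eps^2)$ rounds, so that the average regret is at most $\eps/8$.

In round $t$, with distribution $\lambda_t$, let $\pi_t$ be the policy \eqref{eq:policy} for the weight $\sum_\ell\lambda_{t,\ell}w^{(\ell)}$. Estimate its $r+1$ simulated values within $\eps/16$ from fresh unlabeled examples. By Lemma~\ref{lm:key}, this gives numbers $\hat F_{t,\ell}$ within $\eps/8$ of $F_\ell(\pi_t)$. Use them as the gains. Accept $\beta$ if
\[
\max_\ell\frac1T\sum_t\hat F_{t,\ell}\le\frac{3\eps}8.
\]
If $\beta\ge\opt$, the first part of Lemma~\ref{lm:key} gives $\sum_\ell\lambda_{t,\ell}\hat F_{t,\ell}\le\eps/4$ in every round, so $\beta$ is accepted. If $\beta$ is accepted, then $\bar\pi=\frac1T\sum_t\pi_t$ satisfies $F_\ell(\bar\pi)\le\eps/2$ for all $\ell$.

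Try $\beta=-1,-1+\eps/2,\dots$ and return $\bar\pi$ for the first accepted value. That value is at most $\opt+\eps/2$, so $\bar\pi$ is an $\eps$-solution. Hoeffding's inequality and a union bound over the $O((r+1)T/\eps)$ estimates give the stated number of examples. \qed

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}
We first prove a communication lemma, then construct the hard distribution, and finally combine them. Symbols introduced in this appendix and the next are local to each.

\subsection{A Three-Party Lemma}
\begin{lemma}\label{lm:comm}
Let $\omega^t=(v_1^t,v_2^t,v_3^t,u^t)$, for $t\in[N]$, be independent and finitely supported, with $|u^t|\le U$ and $\E[u^t|v_i^t]=0$ for each $i$. Player $i$ receives $(v_i^t)_t$ after each entry has been erased independently with probability $\kappa$. Let $\Pi$ be the transcript of a private-coin protocol with at most $b$ bits. Then every $[-1,1]$-valued function $\phi$ satisfies
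\[
\sum_t\big|\E[\phi(\Pi)u^t]\big|\le Ub/\kappa^3.
\]
\end{lemma}
\begin{proof}
By the rectangle property and the independence of erasures, $\Pr[\Pi=\tau\,|\,\omega]=g_1g_2g_3$, where $g_i\ge0$ depends only on $\tau$ and $(v_i^t)_t$. Fix $t$, and let $g_i'$ be the factor $g_i$ conditioned on $v_i^t$ being erased. Then $g_i'$ does not depend on $v_i^t$, and $\kappa g_i'\le g_i$. When $g_i>0$, put $\delta_i=\delta_i^t:=1-g_i'/g_i$, so that $|\delta_i|\le1/\kappa$. Expanding shows that
\[
g_1g_2g_3-g_1g_2'g_3'-g_1'g_2g_3'-g_1'g_2'g_3+2g_1'g_2'g_3'
=g_1g_2g_3\,(\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3-2\delta_1\delta_2\delta_3).
\]
If some $g_i=0$, all five terms on the left vanish. Each term on the left except the first depends on $\omega^t$ through at most one $v_i^t$, so its product with $u^t$ has mean zero. The bracket on the right is at most $(2/\kappa)\sum_i\delta_i^2$ in absolute value. Multiplying by $\phi(\tau)u^t$, summing over $\tau$ and averaging over $\omega$ gives
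\begin{equation}\label{eq:second}
\big|\E[\phi(\Pi)u^t]\big|\le\frac{2U}\kappa\sum_i\E[(\delta_i^t)^2].
\end{equation}
Let $e_i^t$ indicate that $v_i^t$ is erased. By Bayes' rule, $\Pr[e_i^t=1\,|\,\Pi,\omega]=\kappa(1-\delta_i^t)$. Pinsker's inequality and the independence of the erasures now give
\[
2\kappa^2\sum_{i,t}\E[(\delta_i^t)^2]\le\sum_{i,t}I(e_i^t;\Pi\,|\,\omega)\le I(e;\Pi\,|\,\omega)\le b.
\]
Summing \eqref{eq:second} over $t$ proves the lemma.
\end{proof}

\subsection{The Hard Distribution}
Let $H$ be the largest integer with $1000\,\eps H\sqrt{\ln H}\le1$, so that $H=\Theta(1/(\eps\sqrt{\log(1/\eps)}))$. Asymptotics below are as $H\to\infty$, uniformly in $b$. Define
\[
a_j=\frac{H+j}{2H}\,2^{H-j}\quad(0\le j\le H),\qquad q_j=\frac{4^{j-H}}{4H}\quad(1\le j\le H),\qquad q_0=\frac{q_1}H.
\]
Then $a_0>\dots>a_H=1$, and $s_j:=2a_j-a_{j-1}=2^{H-j}/H$ for $j\ge1$.

Draw a triple $z=(z_1,z_2,z_3)$ as follows. With probability $q_0$ take $(a_0,0,0)$, which we call level $0$. With probability $q_j$ take $(-a_{j-1},a_j,a_j)$, which we call level $j$. Otherwise take $(0,0,0)$. Then permute the entries uniformly and multiply the triple by a uniform sign. With $s=z_1+z_2+z_3$, direct calculation gives
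\begin{equation}\label{eq:moments}
q_0a_0^2=\frac1{4H^2},\qquad q_js_j^2=\frac1{4H^3},\qquad \E[s^2]=\frac1{2H^2},\qquad \E[z_i^2]\le1.
\end{equation}

Let $C_0$ be an absolute constant such that a uniform $N\times N$ sign matrix has operator norm at most $C_0\sqrt N$ with probability $1-o(1)$. Let $\beta>0$ be the integral of the minimum of the densities of $\cN(1,C_0^{-2})$ and $\cN(-1,C_0^{-2})$. The \emph{view} $v_i$ equals $z_i$, except that each entry equal to $\pm1$ is independently replaced by a symbol $\star$ with probability $\beta$. Such entries occur only at level $H$, which has two of them. Define
\[
u=\begin{cases}\beta^{-2}s\cdot\one(\text{both are replaced by }\star)&\text{at level }H,\\ s&\text{otherwise.}\end{cases}
\]
Then $\E[u|z]=s$, $|u|\le a_0$ for large $H$, and $\E[(u-s)^2]=O(H^{-3})$ by \eqref{eq:moments}.

\begin{claim}\label{cl:balance}
$\E[u|v_i]=0$ for $i=1,2,3$.
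\end{claim}
\begin{proof}
For $v_i\in\{0,\star\}$ this follows from sign symmetry. If $v_i=\pm1$, then $u=0$. By symmetry it remains to consider $v_i=a_j$ with $j<H$. This value arises at level $j$ with a positive sign and at level $j+1$ with a negative sign. For $j\ge1$ and $j=0$ respectively,
\[
\E[u\one(v_i=a_j)]=\tfrac13q_js_j-\tfrac16q_{j+1}s_{j+1}=0,\qquad
\E[u\one(v_i=a_0)]=\tfrac16q_0a_0-\tfrac16q_1s_1=0.\qedhere
\]
\end{proof}

Set $\kappa=H^{-3}$, $D=b^2H^{20}$, $N=D/q_0=DH^24^H$ and $B=4\sqrt{\ln H}$. By \eqref{eq:moments}, $a_0/\sqrt N=1/(2H\sqrt D)$. Let $\cC$ consist of the functions $\sign\ip wx$ on $\{\pm1\}^N$, where $w\in\{0,\pm1\}^N$ has at most $D$ nonzero entries. Then $\log_2|\cC|\le D\log_2(2eN/D)\le3DH$, so $N\ge4^H\log_2|\cC|$.

Draw $N$ independent copies $(z^t,s^t,v^t,u^t)$ of the variables above. Erase each pair $(i,t)$ independently with probability $\kappa$. Let $\tilde z_i^t$ be $0$ if $(i,t)$ is erased and $z_i^t$ otherwise, and let $\tilde s^t=\sum_i\tilde z_i^t$. By \eqref{eq:moments}, $\E[(\tilde s^t-s^t)^2]\le9H^{-3}$. These variables define $\cD$: the individual $x$ is uniform, and $y_i\in\{\pm1\}$ has conditional mean
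\[
\clip\big((\theta_i(x)+\xi_i)/B\big),\qquad\text{where }\ \theta_i(x)=\frac1{\sqrt N}\sum_t\tilde z_i^tx_t
\]
and the $\xi_i\sim\cN(0,1)$ are drawn independently for each example.

\subsection{Completing the Proof}
It suffices to rule out a scheme with $n=N$. Suppose one exists, let $\pi$ be its policy, and put
\[
Z:=\E_x\big[\pi(x)(\theta_1+\theta_2+\theta_3)(x)\big]=\E_x\big[\pi(x)\ip{\tilde s}x\big]/\sqrt N.
\]

\paragraph{The Views Suffice to Simulate the Examples.}
From its erased views, player $i$ can generate a vector $O$ whose law, given all triples and erasures, is $\cN(\tilde z_i,C_0^{-2}I)$. On seeing $\star$, it samples from the normalized minimum of the two densities that define $\beta$. On seeing $\pm1$, it samples from the normalized remainder of the corresponding density. In all other cases it knows $\tilde z_i^t$.

The player then draws a uniform sign matrix $M$, whose rows are its $N$ individuals. If $\|M\|\le C_0\sqrt N$, it adds independent Gaussian noise of covariance $I-MM^\top/(C_0^2N)$ to $MO/\sqrt N$. The result has law $\cN(M\tilde z_i/\sqrt N,I)$, which is the law of the values $\theta_i(x)+\xi_i$ on its individuals. It draws the labels from these values. If $\|M\|$ is larger, it uses arbitrary labels. From now on the scheme runs on these simulated examples, and it succeeds with probability at least $0.99-o(1)$.

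\paragraph{An Upper Bound on $\E[Z]$.}
Fix $x$ and the public string. Claim~\ref{cl:balance} and Lemma~\ref{lm:comm} give
\[
\frac{\big|\E[\pi(x)\ip ux]\big|}{\sqrt N}\le\frac{a_0b}{\kappa^3\sqrt N}=\frac1{2H^2}.
\]
Since $x$ is uniform and independent of $\tilde s-u$, we also have $\E|\ip{\tilde s-u}x|/\sqrt N\le\E[(\tilde s^t-u^t)^2]^{1/2}=O(H^{-3/2})$. Hence
\begin{equation}\label{eq:Zupper}
\E[Z]\le O(H^{-3/2}).
\end{equation}

\paragraph{A Lower Bound on $\E[Z]$.}
Let $T$ be the set of coordinates $t$ of level $0$ with $\tilde z_1^t\ne0$. Its size is binomial with mean $(1-\kappa)D/3$. Each $\|\tilde z_i\|^2/N$ has mean at most $1$ and variance at most $a_0^2/N=o(1)$. So with probability $1-o(1)$ we have $D/6\le|T|\le D$ and $\|\tilde z_i\|^2\le2N$ for all $i$. Assume this event.

Each $\theta_i(x)+\xi_i$ is then subgaussian with variance proxy $3$. By the choice of $B$, every policy $\pi'$ satisfies
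\begin{equation}\label{eq:clip}
\big|B\,\E[\pi'(x)y_i]-\E[\pi'(x)\theta_i(x)]\big|=O(H^{-2}).
\end{equation}
Let $c(x)=\sign(\sum_{t\in T}\sign(\tilde z_1^t)x_t)$, which lies in $\cC$. The vectors $\tilde z_2,\tilde z_3$ vanish on $T$, so $c(x)$ is independent of $y_2$ and of $y_3$. These have mean zero, so $c$ is feasible. By Khintchine's inequality,
\[
\E[c(x)\theta_1(x)]\ge\frac{a_0}{\sqrt N}\sqrt{|T|/2}\ge\frac1{7H}.
\]
If $\pi$ is an $\eps$-solution, then $\sum_{i=1}^3\E[\pi(x)y_i]\ge\E[c(x)y_1]-4\eps$. By \eqref{eq:clip} and the choice of $H$,
\[
Z\ge\frac1{7H}-4B\eps-O(H^{-2})\ge\frac1{8H}.
\]
This happens with probability at least $0.98$. Moreover $\E[Z^2]\le\E[(\tilde s^t)^2]=(1+o(1))/(2H^2)$. Applying Cauchy--Schwarz on the complementary event,
\[
\E[Z]\ge\frac{0.98}{8H}-\sqrt{0.02\,\E[Z^2]}\ge\frac{0.0225-o(1)}H.
\]
This contradicts \eqref{eq:Zupper}. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}
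We construct a graph with an attribute at each vertex and a feature on each directed edge. The learners receive the endpoints of a random edge. That edge's feature is needed to solve the task, and neither learner can guess its direction. Let $H$ be a large integer, chosen at the end.

\subsection{Two Helper Claims}
Let $M$ be a power of two with $2H+1\le M<4H+2$, and put $t_r=(2r+1)^2/M^2$ for $r=0,\dots,H$.

\begin{claim}\label{cl:lagrange}
There are reals $L_0,\dots,L_H$ such that $\sum_rL_rf(t_r)=f(0)$ for every real polynomial $f$ of degree at most $H$, and $\Lambda:=\sum_r|L_r|/\sqrt{t_r}\le7H$.
\end{claim}
\begin{proof}
Take the Lagrange coefficients, given by $1/L_r=\prod_{j\le H,\,j\ne r}(1-(2r+1)^2/(2j+1)^2)$. The formula $\cos(\pi z/2)=\prod_{j\ge0}(1-z^2/(2j+1)^2)$ shows that the product over all $j\ne r$ has absolute value $\pi(2r+1)/4$. The factors with $j>H$ lie in $(0,1)$, so $|L_r|\le4/(\pi(2r+1))$. Thus $\Lambda\le(4M/\pi)\sum_r(2r+1)^{-2}\le\pi M/2\le7H$.
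\end{proof}

Let $P_e$ be the space of polynomials of degree at most $e$ on $\bF_2^H$. A uniform element of $P_e$ takes independent uniform values on any set of at most $2^e$ points. Put $e=\lceil\log_2(H+1)\rceil$ and $q=2\log_2M+1$. Choose a multiple of four $\Delta=O(\log^2H)$ with $\Delta\ge qe$ and $2^{\Delta/4}\ge4H$.

Let $V$ be the dual space of $P_\Delta$. It is spanned by the evaluations $\delta_z$ at points $z\in\bF_2^H$. For $w\in V$, let $|w|$ be the least number of evaluations that sum to $w$. Say that $w$ \emph{annihilates} $R\in P_{\Delta/4}$ if $w(RQ)=0$ for all $Q\in P_{3\Delta/4}$. We use the following consequence of \cite[Theorem 1]{DG15}: if $|w|\ge2^{\Delta/2}$, then $w$ annihilates a uniform $R\in P_{\Delta/4}$ with probability at most $2^{-2^{\Delta/4}/4}$.

\begin{claim}\label{cl:far}
If $|w|\ge H$, then $w$ annihilates a uniform $R\in P_{\Delta/4}$ with probability at most $2^{-H}$.
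\end{claim}
\begin{proof}
The cited theorem covers $|w|\ge2^{\Delta/2}$. Otherwise $w=\sum_{z\in W}\delta_z$ with $H\le|W|<2^{\Delta/2}$. Polynomials in $P_{3\Delta/4}$ take all patterns of values on $W$, so annihilation forces $R$ to vanish on $W$. The values of $R$ at any $H$ points are independent and uniform.
\end{proof}

\subsection{The Construction}
Fix $R\in P_{\Delta/4}$, and call a direction $z$ \emph{active} if $R(z)=0$. Draw a pair $(r,a)$ as follows. Choose $r$ with probability $|L_r|/(\Lambda\sqrt{t_r})$. Apply a fixed function $\bF_2^q\to\bF_2$ with exactly $(2r+1)^2$ ones to $q$ independent uniform elements of $P_e$. This gives $a'\in P_\Delta$ whose values are $(H+1)$-wise independent given $r$, each equal to $1$ with probability $t_r/2$. Let $a=a'+RQ$ for an independent uniform $Q\in P_{3\Delta/4}$.

Put $k_r(1)=1/\sqrt{t_r}$ and $k_r(0)=\sqrt{t_r}/(2-t_r)$. A bit $\zeta$ with mean $t_r/2$ satisfies
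\begin{equation}\label{eq:k}
\E[k_r(\zeta)]=\sqrt{t_r},\qquad\E[k_r(\zeta)(-1)^\zeta]=0,\qquad\E[k_r(\zeta)^2]\le1.
\end{equation}
In the $L^2$ space of $(r,a)$, define for $v\in V$ and active $z$ the vectors
\[
\varphi_v=(-1)^{v(a)},\qquad\psi_{v,z}=\sign(L_r)\,k_r(a(z))\,\varphi_v.
\]
By \eqref{eq:k} and $\sum_rL_r=1$,
\begin{equation}\label{eq:inner}
\|\varphi_v\|=1,\qquad\|\psi_{v,z}\|\le1,\qquad\ip{\psi_{v,z}}{\varphi_v}=1/\Lambda,\qquad\ip{\psi_{v,z}}{\varphi_{v+\delta_z}}=0.
\end{equation}

\begin{claim}\label{cl:orth}
Let $z\ne z'$ be active and $h=\varphi_u-\varphi_{u+\delta_z}$. Then $\ip h{\psi_{v,z'}}=0$ unless $|u+v|\ge H$ and $u+v$ annihilates $R$.
\end{claim}
\begin{proof}
Put $w=u+v$. Since $a$ and $a'$ agree at active points,
\[
\ip h{\psi_{v,z'}}=\E_Q\big[(-1)^{w(RQ)}\big]\cdot\E\big[\sign(L_r)\cdot2\,\one(a'(z)=1)\,k_r(a'(z'))\,(-1)^{w(a')}\big].
\]
The first factor vanishes unless $w$ annihilates $R$. Suppose next that $w=\sum_{z''\in W}\delta_{z''}$ with $|W|<H$. Given $r$, the values of $a'$ on $W\cup\{z,z'\}$ are independent. If $z'\in W$, the second factor vanishes by \eqref{eq:k}. Otherwise it equals $\pm\Lambda^{-1}\sum_rL_rt_r(1-t_r)^{|W\setminus\{z\}|}$, which vanishes by Claim~\ref{cl:lagrange}.
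\end{proof}

There is a feature $x_{v,z}$ for each $(v,z)\in V\times\bF_2^H$ and an attribute $Y_v\in\{\pm1\}$ for each $v\in V$. The number $N$ of features satisfies $\log_2N\le(H+1)^\Delta+H=2^{O(\log^3H)}$.

To generate them, draw a uniform sign $\sigma$. With probability $1/5$, set all features and attributes to $\sigma$. Otherwise we are in the \emph{main case}. Draw a uniform $R\in P_{\Delta/4}$ and a standard Gaussian linear functional $G$ on the space above, so that $\E[G(\varphi)G(\psi)]=\ip\varphi\psi$. Put $\sigma_v=\sigma(-1)^{v(R)}$ and $B=2\sqrt{\ln H}$. Set
\[
x_{v,z}=\begin{cases}\sign(G(\psi_{v,z}))&\text{if $z$ is active},\\ \sigma_v&\text{otherwise},\end{cases}
\qquad
\E[Y_v\,|\,\sigma,R,G]=\frac{\sigma_v+\clip(G(\varphi_v)/B)}2.
\]
Each $Y_v$ has mean zero. For $u\in V$ and $z\in\bF_2^H$, let $u'=u+\delta_z$, and let $\cD_{u,z}$ be the law of $(x,y_1,y_2)=(x,Y_u,Y_{u'})$.

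\subsection{Completing the Proof}
Let $s=\lfloor2^{H/2}\rfloor$ and choose $(u,z)$ uniformly. The first learner's input is determined by $u$ and the second's by $u'$. Each of these is independent of $z$. So with probability at least $1-2s2^{-H}\ge0.99$, neither learner selects a feature of direction $z$. Fix $(u,z)$ for which this holds with probability at least $0.99$ over the learners' randomness, and fix such a selection. Let $\pi$ be any function of the selected features.

\paragraph{The Hypothesis $c=x_{u,z}$ Is Feasible.}
In the main case with $z$ inactive, $c=\sigma_u=-\sigma_{u'}$, so $cy_2$ has conditional mean $-1/2$. With $z$ active, \eqref{eq:inner} shows that given $R$, the sign $c$ is uniform and independent of $\sigma$ and $G(\varphi_{u'})$, so the conditional mean is $0$. Therefore $\E[cy_2]=\frac15-\frac45\cdot\frac12\cdot\frac12=0$.

\paragraph{The Policy $\pi$ Falls Short.}
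Let $\Gamma=\E[(c-\pi)(y_1-y_2)]$. If $\pi$ is an $\eps$-solution, then $\Gamma\le3\eps$. We bound $\Gamma$ from below. Outside the main case, $y_1=y_2$. In the main case with $z$ inactive, the conditional mean of $y_1-y_2$ is $\sigma_u$ plus a number in $[-1,1]$. Since $c=\sigma_u$, the contribution to $\Gamma$ is nonnegative.

Now condition on an $R$ for which $z$ is active, an event of probability $1/2$ in the main case. Then $\sigma_u=\sigma_{u'}$. With $h=\varphi_u-\varphi_{u'}$, the conditional mean of $2B(y_1-y_2)$ differs from $G(h)$ by a clipping error whose expected absolute value is $O(H^{-2})$. By \eqref{eq:inner},
\[
\E[c\,G(h)]=\E|\cN(0,1)|\cdot\frac{\ip{\psi_{u,z}}h}{\|\psi_{u,z}\|}\ge\frac1{9H}.
\]
Call $R$ bad if $z$ is active and some selected feature $x_{v,z'}$ with $z'$ active has $\ip h{\psi_{v,z'}}\ne0$. By Claims~\ref{cl:far} and~\ref{cl:orth}, this has probability at most $2s2^{-H}$. If $R$ is not bad, then $G(h)$ is independent of all selected features together, so $\E[\pi\,G(h)]=0$. If $R$ is bad, then $\E[\pi\,G(h)]\le\|h\|\le2$. Altogether,
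\[
\Gamma\ge\frac45\cdot\frac1{2B}\Big(\frac1{18H}-4s2^{-H}-O(H^{-2})\Big)\ge\frac1{100H\sqrt{\ln H}}.
\]
Let $H$ be the largest integer with $1000\,\eps H\sqrt{\ln H}\le1$. Then $\Gamma\ge10\eps$, so $\pi$ is not an $\eps$-solution, and $s$ and $N$ have the stated sizes. \qed

\end{document}
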